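# On the number of optimality cuts needed for the two-stage stochastic Steiner tree problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Benders decomposition for the two-stage stochastic Steiner tree problem replaces the recourse cost of each scenario by cuts that are linear in the first-stage edge variables. We determine how many such cuts are needed when they are chosen in the best possible way and the integer master problem is solved exactly. For $n$ nodes and two scenarios, the worst-case number needed to prove optimality is the Bell number $B_n$, up to a factor $2^{o(n)}$. If second-stage costs are $\sigma$ times the first-stage costs, for any fixed $\sigma>1$, four scenarios can still force $B_n3^{-n-o(n)}$ cuts.

For a family of two-scenario unit-cost instances with $1<\sigma\le 2$, we determine the entire trade-off between the number of cuts and the resulting bound, up to a factor $2^{O(n)}$ in the number of cuts. On the densest of these instances, closing any fixed fraction of the Lagrangian duality gap takes $n^{\Omega(n)}$ cuts. The lower bounds carry over to branch-and-bound on the first-stage variables. We also show that for $1<\sigma\le2$ the worst-case ratio between the optimum and the Lagrangian bound is exactly $\sigma$. This corrects a claim of zero duality gap by Leitner, Ljubić, Luipersbeck and Sinnl.

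**Keywords** Benders decomposition, Lagrangian relaxation, lower bounds, stochastic optimization, Steiner trees

## 1 Introduction

In the two-stage stochastic Steiner tree problem (SSTP), part of a network is built before the terminals and the future prices are known, and the rest is added afterwards. Exact methods for it rely on decomposition [2,18,19]. The framework of Leitner, Ljubić, Luipersbeck and Sinnl [18] first computes a Lagrangian bound and then refines it by Benders decomposition. In their experiments the refinement is very effective on small instances and much less so on large ones. This article asks how much could be gained from better cuts, better warm starts or better branching.

**Definition 1 (SSTP).** An instance consists of a connected graph $G=(V,E)$, a root $r\in V$, first-stage costs $\mathbf c^0\in\mathbb R^E_{\ge0}$ and a finite scenario set $K$. Scenario $k$ occurs with probability $p^k>0$ and specifies costs $\mathbf c^k\in\mathbb R^E_{\ge0}$ and a terminal set $T^k\ni r$. The *recourse cost* of $F\subseteq E$ is

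$$\Phi^k(F):=\min\{c^k(Z): Z\subseteq E,\ F\cup Z\text{ connects }T^k\}.$$

The task is to minimize $c^0(F)+\sum_{k\in K}p^k\Phi^k(F)$, and the minimum is denoted by $OPT$. The instance has *fixed inflation* $\sigma\ge1$ if $\mathbf c^k=\sigma\mathbf c^0$ for all $k\in K$.

*Our contribution* Let $M(b)$ be the smallest number of single-scenario linear optimality cuts with which the integer master problem has value at least $b$ (Definition 2). No rule for generating such cuts can prove the bound $b$ with fewer. We obtain the following results, none of which needs a complexity assumption.

- **Worst case (Theorem 1).** Always $M(OPT)\le|K|B_n$, where $B_n$ is the number of partitions of an $n$-element set. Two scenarios can force $B_n2^{-o(n)}$ cuts. With any fixed inflation $\sigma>1$, at most four scenarios can force $B_n3^{-n-o(n)}$ cuts. The upper bound uses only the integer optimality cuts of [18], so for a fixed number of scenarios no family of single-scenario linear cuts improves on them by more than $2^{o(n)}$ in the worst case.

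- **Duality gap (Theorem 2).** With fixed inflation $1<\sigma\le2$, the supremum of the ratio between $OPT$ and the Lagrangian bound is $\sigma$. Hence the equality of these two values, asserted in [18, Theorem 5], does not hold.

- **Trade-off (Theorem 3).** For $1<\sigma\le2$ and $d\ge2$, every $d$-regular bipartite graph on $2N$ nodes gives a two-scenario unit-cost instance with $OPT=\sigma N$. Two cuts prove the bound $N$, whereas
$$\exp(-3N)\,d^{\gamma N}\ \le\ M\big((1+\sigma\gamma)N\big)\ \le\ \exp(3N)\,d^{\gamma N}\qquad\text{for }0<\gamma\le1-1/\sigma .$$

- **Random terminals (Theorem 4).** Fix $\sigma>1$ and a number $|K|\ge2$ of equally likely scenarios. On the unit-cost complete graph, with terminals drawn independently with a fixed probability in $(0,1)$, reaching a small constant optimality gap takes $n^{\Omega(n)}$ cuts with high probability.

Each lower bound on the number of cuts, divided by $|K|$, also bounds the size of branch-and-bound trees on the first-stage variables (Proposition 1). All our instances have optimal solutions that can be written down directly, so the difficulty is created by the decomposition.

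*Outline* Section 2 defines the class of methods considered. Section 3 treats the worst-case number of cuts. Section 4 establishes the duality gap, the trade-off and the result on random terminals. Section 5 discusses what the bounds leave open.

*Notation* Let $n=|V|$. An edge set is identified with its incidence vector, and $x(S)=\sum_{e\in S}x_e$. For $W\subseteq V$, $\delta(W)$ is the set of edges with exactly one end in $W$. The components of $F\subseteq E$ are those of $(V,F)$, including isolated nodes.

### 1.1 Related works

Gupta, Hajiaghayi and Kumar [13] showed that the SSTP with scenario-dependent costs is as hard to approximate as label cover. With fixed inflation it has constant-factor approximations [14]. Formulations are compared in [18,21], and the strongest of these is the model $(\mathrm{SDC}_3^{\mathrm{FB}})$ of [18].

For general stochastic integer programs, Benders cuts [1] have been complemented by integer L-shaped cuts [17] and Lagrangian cuts [23]. Carøe and Schultz [5] characterize the Lagrangian bound by convexifying each scenario separately, and it is well known that this can leave a gap. Chen and Luedtke [6] show that the continuous master with all Lagrangian cuts attains exactly this bound. Our question is how many cuts an *integer* master needs in order to exceed it. Iteration lower bounds for cut-based methods on general nonlinear multistage problems appear in [22]. Dey, Molinaro and Xu [10] prove that dual decomposition needs only quasi-polynomially many nodes on a class of random packing programs. Theorem 4 shows the opposite behavior for a class of random Steiner instances.

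The closest lower bounds that we know are of two kinds. Kaibel and Weltge [15] show that any integer description of the spanning trees in edge variables needs $2^{\Omega(n)}$ inequalities. Dadush and Tiwari [8] and Dey, Dubey and Molinaro [9] prove exponential bounds for LP-based branching on general disjunctions. Our bounds concern a single objective, allow every valid single-scenario cut, and are superexponential in the number of nodes. We are not aware of earlier bounds of this kind for the SSTP.

Several tools are borrowed. The exchange argument in Section 3 is in the spirit of the hiding sets of [15] and the convexity arguments of [8,9]. Section 4 uses correlated rounding by exponential clocks [4,16], and it counts matchings by entropy, as in [20].

## 2 Decomposition bounds

### 2.1 Pools of optimality cuts

Some optimal first stage is a forest, a fact that is exploited in [18]. We give this knowledge to the master for free, and we require cuts to be valid only on forests.

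**Definition 2.** An *optimality cut* for scenario $k$ is an affine function $\ell:\mathbb R^E\to\mathbb R$ such that $\ell(F)\le\Phi^k(F)$ for every forest $F$. A *pool* consists of a finite set $\mathcal C^k$ of optimality cuts for each $k\in K$. Its *value* is the optimum of

$$
\begin{aligned}
\min\quad&\mathbf c^0\cdot\mathbf x+\sum_{k\in K}p^k\theta^k\\
\text{s.t.}\quad&\theta^k\ge\ell(\mathbf x)&&\forall \ell\in\mathcal C^k,\ \forall k\in K\\
&\mathbf x\in\{0,1\}^E\text{ is a forest},\quad\boldsymbol\theta\ge\mathbf 0 .
\end{aligned}
$$

For $b\le OPT$, $M(b)$ is the minimum of $\sum_k|\mathcal C^k|$ over all pools of value at least $b$.

The definition covers fractional, integer and Lagrangian Benders cuts. Any branching or general-purpose cutting used to solve the master is free. Dropping the forest restriction cannot raise the value of a pool, so our lower bounds also hold for the usual master. The pools in our upper bounds do not need the restriction.

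### 2.2 Lagrangian bounds and branching

The model $(\mathrm{SDC}_3)$ of [18] describes one Steiner arborescence per scenario. The scenarios are tied to $\mathbf x$ only by linking constraints, one for each edge and scenario. Dualizing these with multipliers $\boldsymbol\lambda\ge\mathbf 0$ gives

$$L(\boldsymbol\lambda)=\min_{\mathbf x\in[0,1]^E}\Big(\mathbf c^0-\sum_{k\in K}\boldsymbol\lambda^k\Big)\cdot\mathbf x+\sum_{k\in K}\min_{F\subseteq E}\big(\lambda^k(F)+p^k\Phi^k(F)\big).\tag{1}$$

The term of scenario $k$ is the cost of a minimum Steiner tree for $T^k$ under the edge costs $\min\{\lambda^k_e,p^kc^k_e\}$. The *Lagrangian bound* is $LD:=\max_{\boldsymbol\lambda\ge\mathbf 0}L(\boldsymbol\lambda)$.

For $\mathbf x\in[0,1]^E$, let $\hat\Phi^k(\mathbf x)$ be the minimum of $\mathbb E\,\Phi^k(F)$ over all random edge sets $F$ with mean $\mathbf x$. This is the largest convex function on the cube that is at most $\Phi^k$ at the vertices. It is the maximum of finitely many affine functions. For a polytope $Q\subseteq[0,1]^E$, define

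$$\hat v(Q):=\min_{\mathbf x\in Q}\ \mathbf c^0\cdot\mathbf x+\sum_{k\in K}p^k\hat\Phi^k(\mathbf x).$$

For every $\mathbf x$ in the cube, the term of scenario $k$ in (1) is at most $\boldsymbol\lambda^k\cdot\mathbf x+p^k\hat\Phi^k(\mathbf x)$. Therefore

$$LD\le\hat v([0,1]^E).\tag{2}$$

The same argument shows that $\hat v(Q)$ dominates the Lagrangian bound after first-stage variables have been fixed to a face $Q$. It also dominates the LP bound of $(\mathrm{SDC}_3^{\mathrm{FB}})$ with $\mathbf x$ restricted to any polytope $Q$, since the LP recourse function is a convex underestimator of $\Phi^k$.

**Proposition 1** *Let $Q_1,\dots,Q_t\subseteq[0,1]^E$ be nonempty polytopes that together contain every forest. If $\hat v(Q_i)\ge b$ for all $i$, then $t\ge M(b)/|K|$.*

*Proof* Write $\hat\Phi^k$ as a maximum of finitely many affine functions, and let $\mathcal A^k$ be their convex hull. Every member of $\mathcal A^k$ is an optimality cut. By the minimax theorem on $Q_i\times\prod_k\mathcal A^k$, there are $\ell_i^k\in\mathcal A^k$ such that

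$$\mathbf c^0\cdot\mathbf x+\sum_{k\in K}p^k\ell^k_i(\mathbf x)\ge b\qquad\forall\mathbf x\in Q_i .$$

These $t|K|$ cuts form a pool of value at least $b$. ∎

Thus a branch-and-bound proof of the bound $b$ has at least $M(b)/|K|$ leaves, provided that it branches on $\mathbf x$ and that its bound at a node $Q$ is at most $\hat v(Q)$. Arbitrary linear disjunctions on $\mathbf x$ are allowed.

## 3 The worst-case number of cuts

**Theorem 1**

*(a) Every instance satisfies $M(OPT)\le|K|B_n$.*

*(b) For all integers $h\ge2$ and $m\ge1$, there is a two-scenario instance with $n=h+m+1$ nodes and $M(OPT)\ge h^m$.*

*(c) For all such $h,m$ and every $\sigma>1$, there is an instance with fixed inflation $\sigma$, $n=3h+m+1$ nodes and $M(OPT)\ge h^m$. It has three scenarios if $\sigma\le5/4$, and four otherwise.*

It is classical [3] that $\ln B_n=n(\ln n-\ln\ln n-1+o(1))$. Taking $h=\lfloor n/\ln n\rfloor$ in (b) gives $h^m=B_n2^{-o(n)}$. Taking $h=\lfloor n/(3\ln n)\rfloor$ in (c) gives $h^m=B_n3^{-n-o(n)}$. The bound is already large on small graphs: with $h=6$ and $m=31$, part (c) gives a 50-node instance that needs more than $10^{24}$ cuts.

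Both constructions contain a set $X$ of $h$ *hubs*, a set $Y$ of $m$ *customers*, and all edges between $X$ and $Y$. Every map $f:Y\to X$ defines a forest $F_f:=\{\{y,f(y)\}:y\in Y\}$.

**Lemma 1** *Suppose that $T^1=X\cup\{r\}$ and that each hub is joined to $r$ by a path of $\mathbf c^1$-cost $a>0$. If every $F_f$ is an optimal first stage and satisfies $\Phi^1(F_f)=ah$, then $M(OPT)\ge h^m$.*

*Proof* Consider a pool of value $OPT$. At $\mathbf x=F_f$, the smallest feasible $\theta^k$ is at most $\Phi^k(F_f)$. Since $F_f$ is optimal, equality holds for every $k$. As $ah>0$, some $\ell\in\mathcal C^1$ satisfies $\ell(F_f)=ah$.

Suppose that one cut $\ell$ does this for two maps $f\ne g$. Choose $y$ with $f(y)\ne g(y)$, and let $e=\{y,g(y)\}$. Both $F_f\cup\{e\}$ and $F_g\setminus\{e\}$ are forests, and the first connects two hubs. Since $\ell$ is affine,

$$2ah=\ell(F_f)+\ell(F_g)=\ell(F_f\cup\{e\})+\ell(F_g\setminus\{e\})\le a(h-1)+ah,$$

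a contradiction. Hence each of the $h^m$ maps needs its own cut. ∎

*Proof of Theorem 1* (a) For a partition $P$ of $V$, let $E_P$ be the set of edges with both ends in one block. The integer optimality cut of [18] at $E_P$ is

$$\theta^k\ge\Phi^k(E_P)-\sum_{e\notin E_P}c^k_ex_e .$$

It is valid because $\Phi^k(E_P)\le c^k(F\setminus E_P)+\Phi^k(F)$ for all $F\subseteq E$. It is tight at every $F$ whose components are the blocks of $P$. One cut per partition and scenario therefore makes the master exact.

(b) Join $r$ to every hub, and give all edges first-stage cost 1. The two scenarios are equally likely. Scenario 1 has $T^1=X\cup\{r\}$ and cost 2 on all edges. Scenario 2 has $T^2=Y\cup\{r\}$, cost 0 on $\delta(r)$, and cost 2 elsewhere.

Consider a solution with first stage $F$ and second stages $Z^1,Z^2$. Its cost is $|F|+|Z^1|+|Z^2\setminus\delta(r)|$. The union of these three edge sets connects $X\cup\{r\}$ and contains an edge at every customer. It therefore connects all nodes, and $OPT\ge m+h$.

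On the other hand, $|F_f|=m$, $\Phi^1(F_f)\le2h$ and $\Phi^2(F_f)=0$. So $F_f$ is optimal and $\Phi^1(F_f)=2h$. Lemma 1 applies with $a=2$.

(c) Let $s=\min\{\sigma,5/4\}$ and $C=2sh/(s-1)$. The edges between $X$ and $Y$ have first-stage cost $C$. For each hub $i$, add two nodes $i_2,i_3$, and join both to $i$ and to $r$ by edges of cost 1. Each hub then lies on its own 4-cycle through $r$. Put

$$T^1=X\cup\{r\},\qquad T^k=T^1\cup Y\cup\{i_k:i\in X\}\quad(k=2,3),$$

and choose the probabilities so that $\sigma p^1=s-1$ and $\sigma p^2=\sigma p^3=1/2$. If $\sigma>s$, a fourth scenario with terminal set $\{r\}$ takes the remaining probability.

We have $\Phi^k(F_f)\le2\sigma h$ for $k=1,2,3$, so $F_f$ has expected cost at most $Cm+2sh$. We show that no solution is cheaper. This forces $\Phi^1(F_f)=2\sigma h$, and Lemma 1 then applies with $a=2\sigma$.

Take a solution with first stage $F$ and second stages $Z^k$, and let $D^k=F\cup Z^k$. Its cost is at least $\mathbf c^0\cdot\mathbf u$, where, in terms of incidence vectors,

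$$\mathbf u:=(s-1)Z^1+\tfrac12D^2+\tfrac12D^3 .$$

Every customer $y$ is a terminal in scenarios 2 and 3, so $u(\delta(y))\ge1$. Suppose that $y$ has degree at least two in one of $D^1,D^2,D^3$. Then $y$ is incident with an edge of $Z^1$, or it has degree at least two in $D^2$ or $D^3$. In either case $u(\delta(y))\ge s$, and the solution costs at least $Cm+C(s-1)=Cm+2sh$.

Otherwise, no path in $D^1,D^2,D^3$ passes through a customer. The terminals on each 4-cycle are then connected to $r$ within that cycle. Fix the cycle of a hub $i$. Each of $D^1,D^2,D^3$ contains at least two of its edges.

- If $F$ contains no edge of the cycle, then the cycle contributes at least $2s$ to $\mathbf c^0\cdot\mathbf u$.
- If $F$ contains an edge of the cycle, then $D^2$ and $D^3$ share that edge. For $k\in\{2,3\}$, the only two edges that connect $r$, $i$ and $i_k$ are the two edges at $i_k$. Hence $D^2$ or $D^3$ has at least three edges on the cycle, which contributes at least $5/2\ge2s$.

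Summing over customers and hubs again gives at least $Cm+2sh$. ∎

## 4 Number of cuts versus quality of the bound

Theorem 1 concerns proofs of exact optimality and relies on many tied optimal solutions. We now show that substantial gaps can be superexponentially expensive to reduce as well.

### 4.1 The instances and their duality gap

Call an instance *elementary* if it has unit first-stage costs, fixed inflation $\sigma$, and a root adjacent to all other nodes. For $S\subseteq V$, let $\kappa_S(F)$ be the number of components of $F$ that meet $S$ and do not contain $r$. For $i\ne r$, let $\omega_i:=\sigma\sum_{k:\,i\in T^k}p^k$.

**Lemma 2** *In an elementary instance, $\Phi^k(F)=\sigma\kappa_{T^k}(F)$ and $OPT=\sum_{i\ne r}\min\{1,\omega_i\}$.*

*Proof* Adding an edge lowers $\kappa_{T^k}$ by at most one, and one root edge per counted component suffices. This proves the first formula.

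Buying $\{r,i\}$ in the first stage exactly when $\omega_i\ge1$ attains the stated value. Conversely, consider any first stage. A component $W\not\ni r$ causes cost at least $|W|-1+\max_{i\in W}\omega_i$, and the component $W\ni r$ causes cost at least $|W|-1$. Both quantities are at least $\sum_{i\in W\setminus\{r\}}\min\{1,\omega_i\}$. ∎

**Definition 3.** Let $H$ be a simple $d$-regular bipartite graph with sides $U^1,U^2$ of size $N$, and let $1<\sigma\le2$. The elementary instance $I(H,\sigma)$ is obtained by adding a root adjacent to all nodes of $H$. It has two equally likely scenarios, with $T^k=U^k\cup\{r\}$.

Here $n=2N+1$, and Lemma 2 gives $OPT=\sigma N$.

**Theorem 2** *Let $1<\sigma\le2$. Every instance with fixed inflation $\sigma$ satisfies $OPT\le\sigma\,LD$. The factor $\sigma$ is best possible: for $I(K_{N,N},\sigma)$, both $LD$ and the LP bound of $(\mathrm{SDC}_3^{\mathrm{FB}})$ are at most $N+\sigma$.*

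*Proof* For $\boldsymbol\lambda^k=p^k\mathbf c^0$, the value (1) is the usual perfect-information bound, namely the expected $\mathbf c^0$-cost of a minimum Steiner tree. The empty first stage costs $\sigma$ times as much. Hence $OPT\le\sigma\,LD$.

For $H=K_{N,N}$, let $x_e=1/N$ on $H$ and $x_e=0$ on $\delta(r)$. Choose a node of $U^2$ uniformly at random, and let $F$ be the star joining it to all of $U^1$. Then $\mathbb E F=\mathbf x$ and $\Phi^1(F)=\sigma$, so $\hat\Phi^1(\mathbf x)\le\sigma$. By symmetry, $\hat\Phi^2(\mathbf x)\le\sigma$. Thus $\hat v([0,1]^E)\le N+\sigma$, and the claim follows from Section 2.2. ∎

A triangle already contradicts the equality $LD=OPT$ of [18, Theorem 5]. Take $N=1$ and $\sigma=2$, so that $OPT=2$. In each scenario, the vector with $1/2$ on all three edges is the mean of the two paths from the terminal to the root. By (2), $LD\le3/2$.

The argument in [18] uses the redundancy of integrality on $\mathbf x$. That redundancy holds for integral scenario variables, but it is lost when each scenario is convexified. The Lagrangian values remain valid lower bounds.

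The two cuts $\theta^k\ge N-x(E)$ give $I(H,\sigma)$ a pool of value at least $N$. The next theorem covers all bounds between $N$ and $OPT$.

**Theorem 3** *For every instance $I(H,\sigma)$ with $d\ge2$, and every $0<\gamma\le1-1/\sigma$,*

$$\exp(-3N)\,d^{\gamma N}\ \le\ M\big((1+\sigma\gamma)N\big)\ \le\ \exp(3N)\,d^{\gamma N}.$$

For $H=K_{N,N}$, Theorem 2 gives $N\le LD\le N+\sigma$. For fixed $\sigma$, closing a fixed fraction $\tau\in(0,1]$ of the duality gap therefore takes $N^{\tau(1-1/\sigma)N}$ cuts, up to a factor $2^{O(N)}$.

### 4.2 Proof of the lower bound

A perfect matching of $H$ is a poor first stage, since it leaves $N$ components to be connected in each scenario. We show that a single cut can reveal this for only a few matchings. The reason is that the mean of many matchings is also the mean of star forests in which one side is covered by few stars.

Call an affine function $\ell$ on $\mathbb R^{E(H)}$ *admissible* if, for some $k\in\{1,2\}$, it satisfies $\ell(F)\le\kappa_{U^k}(F)$ for all forests $F$ of $H$.

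**Lemma 3** *Let $d\ge2$, let $\ell$ be admissible, and let $\mathbf x\in\mathbb R_{\ge0}^{E(H)}$ have total value 1 at every node of $H$. Then*

$$\ell(\mathbf x)\ln d\ \le\ N(\ln d+2)-\sum_{e:\,x_e>0}x_e\ln\frac1{x_e}.$$

*Proof* By symmetry, assume $k=1$. Throughout, only edges with $x_{ij}>0$ are considered.

Draw independent exponential random variables $\xi_j$ with mean 1 for $j\in U^2$. Each $i\in U^1$ selects the neighbor $f(i)=j$ that minimizes $\xi_j/x_{ij}$. These ratios are independent exponential variables whose rates $x_{ij}$ sum to 1. Hence, for every $\alpha\ge0$,

$$\Pr[f(i)=j,\ \xi_j>\alpha]=\int_{\alpha/x_{ij}}^\infty x_{ij}\exp(-t)\,\mathrm dt=x_{ij}\exp(-\alpha/x_{ij}).\tag{3}$$

The selected edges form a star forest $F$ with $\kappa_{U^1}(F)=|f(U^1)|$. Setting $\alpha=0$ in (3) shows that $\mathbb EF=\mathbf x$. With $\rho_j:=\Pr[j\in f(U^1)]$, we obtain

$$\ell(\mathbf x)=\mathbb E\,\ell(F)\le\sum_{j\in U^2}\rho_j.\tag{4}$$

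Since $\Pr[\xi_j\le\alpha]\le\alpha$ and $\exp(-t)\le1/(1+t)$ for $t\ge0$, equation (3) gives

$$\rho_j\le\alpha+\sum_i\frac{x_{ij}^2}{x_{ij}+\alpha}\qquad\forall\alpha>0 .$$

Divide by $\alpha$ and integrate over $[1/d,1]$. This yields

$$\rho_j\ln d\ \le\ 1+\sum_ix_{ij}\int_{1/d}^\infty\frac{x_{ij}}{\alpha(x_{ij}+\alpha)}\,\mathrm d\alpha\ =\ 1+\sum_ix_{ij}\ln(1+dx_{ij}).$$

We have $\ln(1+dx_{ij})\le\ln(dx_{ij})+1/(dx_{ij})$. The sum has at most $d$ terms, and $\sum_ix_{ij}=1$. Therefore

$$\rho_j\ln d\le2+\ln d-\sum_ix_{ij}\ln\frac1{x_{ij}} .$$

Summing over $j$ and using (4) proves the lemma. ∎

**Lemma 4** *Let $d\ge2$ and $\gamma>0$. For any family of fewer than $\exp(-3N)\,d^{\gamma N}$ admissible functions, there is a perfect matching of $H$ at which all of them are smaller than $\gamma N$.*

*Proof* Fix an admissible $\ell$, and let $\mathcal F$ be the set of perfect matchings $F$ with $\ell(F)\ge\gamma N$. Suppose that $\mathcal F$ is nonempty, and let $\mathbf x$ be its mean. Then $\ell(\mathbf x)\ge\gamma N$.

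A uniformly random member of $\mathcal F$ is determined by the partners of the nodes of $U^2$, and the partner of $j$ is $i$ with probability $x_{ij}$. Subadditivity of entropy gives $\ln|\mathcal F|\le\sum_ex_e\ln(1/x_e)$. By Lemma 3,

$$|\mathcal F|\le\exp(2N)\,d^{(1-\gamma)N}.\tag{5}$$

Egorychev [11] and Falikman [12] proved that every doubly stochastic $N\times N$ matrix has permanent at least $N!/N^N$. Apply this to the biadjacency matrix of $H$ divided by $d$. It follows that $H$ has at least $d^NN!/N^N\ge\exp(-N)\,d^N$ perfect matchings. Fewer than $\exp(-3N)\,d^{\gamma N}$ sets satisfying (5) cannot cover them. ∎

Now take a pool for $I(H,\sigma)$ with fewer than $\exp(-3N)\,d^{\gamma N}$ cuts. By Lemma 2, each cut becomes admissible when it is restricted to $E(H)$ and divided by $\sigma$. At the matching given by Lemma 4, the master can take $\theta^1,\theta^2<\sigma\gamma N$. Its value is therefore smaller than $N+\sigma\gamma N$. This proves the lower bound of Theorem 3.

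### 4.3 Proof of the upper bound

Let $\mathcal P$ be a family of disjoint subsets of $V\setminus\{r\}$, each meeting $U^k$. We use the standard partition-type cut

$$\theta^k\ge\sigma\Big(|\mathcal P|-x\Big(\bigcup_{W\in\mathcal P}\delta(W)\Big)\Big).\tag{6}$$

It is valid because a tree connecting $T^k$, oriented away from $r$, enters every $W\in\mathcal P$, and it enters different sets by different edges.

A *$k$-star* is a node of $U^k$ together with a possibly empty set of its neighbors in $H$, called its leaves. Our pool contains the cut (6) for every family $\mathcal P$ that consists of

- $k$-stars with at most $\gamma N$ leaves in total, and
- at most one further set, which is arbitrary.

To specify such a family, mark each node of $H$ as lying in a star, in the further set, or in neither. Then choose one of $d$ centers for each leaf. The pool thus has at most $2\cdot9^Nd^{\gamma N}\le\exp(3N)\,d^{\gamma N}$ cuts.

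Let $F\subseteq E$ be arbitrary, and consider its acyclic components that do not contain $r$. Let $s_k$ of them be single nodes of $U^k$, and put $s=s_1+s_2$. Call the remaining $t$ components *mixed*; each of them meets both sides of $H$. Every other component of $F$ has at least as many edges as non-root nodes. Hence

$$|F|\ge2N-s-t,\qquad s+2t\le2N.\tag{7}$$

We claim that the pool forces $\theta^k\ge\sigma(s_k+\gamma t)$ at $F$. Build $\mathcal P$ in three steps.

1. Include the $s_k$ isolated nodes of $U^k$ as stars without leaves. Each contributes 1 to the bracket in (6).
2. Select the $\lfloor\gamma t\rfloor$ mixed components with the fewest nodes outside $U^k$. Together they have at most $\gamma N$ such nodes. Attach each of these nodes to one of its neighbors in $F$, and include the resulting $k$-stars. A selected component with $a$ nodes in $U^k$ is split into $a$ stars joined by $a-1$ edges of $F$, so it contributes 1.
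3. If $t>0$, an unselected mixed component remains, because $\gamma<1$. Include it as the further set. It contributes 1.

The resulting cut belongs to the pool, which proves the claim. Since $1-\sigma\gamma\ge2-\sigma\ge0$, it follows from (7) that the master objective at $F$ is at least

$$2N-\Big(1-\frac\sigma2\Big)s-(1-\sigma\gamma)t\ \ge\ 2N-(1-\sigma\gamma)\Big(\frac s2+t\Big)\ \ge\ (1+\sigma\gamma)N .$$

This completes the proof of Theorem 3. ∎

### 4.4 Random terminal sets

The structure of Definition 3 appears by itself when terminals are sampled independently.

**Theorem 4** *Fix $\sigma>1$, $\pi\in(0,1)$ and $|K|\ge2$. Consider the complete graph on $n$ nodes with unit costs, fixed inflation $\sigma$ and equally likely scenarios. Let each non-root node be a terminal in each scenario independently with probability $\pi$. There is a constant $\varepsilon>0$ such that, with probability tending to 1 as $n\to\infty$,*

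$$M\big((1-\varepsilon)OPT\big)\ge n^{\varepsilon n}.$$

*Proof* By the law of large numbers, there is a constant $\eta>0$ such that, with probability tending to 1, we can choose two sets of $N=\lfloor\eta n\rfloor$ nodes as follows. The nodes of $U^1$ are terminals in scenario 1 only, and the nodes of $U^2$ are terminals in exactly the other scenarios. Let $H$ be the complete bipartite graph between these sets, and put

$$g:=\min\{1,\sigma/|K|\}+\min\{1,\sigma-\sigma/|K|\}-1>0,\qquad\gamma:=\frac g{2\sigma}.$$

Let $R=V\setminus(U^1\cup U^2\cup\{r\})$ and $F_0=\{\{r,i\}:i\in R,\ \omega_i\ge1\}$. Let $b^k$ be the number of nodes $i\in R\cap T^k$ with $\omega_i<1$. By Lemma 2,

$$|F_0|+\sigma\sum_{k\in K}p^kb^k=OPT-(1+g)N .$$

For every forest $F$ of $H$, the set $F_0\cup F$ is a forest. Its recourse cost is $\sigma(b^1+\kappa_{U^1}(F))$ in scenario 1 and $\sigma(b^k+\kappa_{U^2}(F))$ in every other scenario $k$. Hence, for each optimality cut $\ell$ of scenario $k$, the function $\mathbf x\mapsto\ell(F_0+\mathbf x)/\sigma-b^k$ is admissible.

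Suppose that a pool has fewer than $\exp(-3N)\,N^{\gamma N}$ cuts. Lemma 4 gives a perfect matching $F$ of $H$ such that $F_0\cup F$, together with $\theta^k=\sigma(b^k+\gamma N)$, is feasible for the master. The value of the pool is then at most

$$OPT-(1+g)N+N+\sigma\gamma N=OPT-gN/2 .$$

Since $OPT<n$, any positive $\varepsilon<\gamma\eta$ satisfies the claim for large $n$. ∎

## 5 Conclusions

We have determined the worst-case number of single-scenario linear optimality cuts for the two-scenario SSTP up to a factor $2^{o(n)}$. For a family of instances with fixed inflation, we have also determined how this number grows with the bound to be proved. In both cases the matching upper bounds use familiar cuts, so other cuts of this type cannot change the leading exponent.

The lower bounds rely on the master seeing each scenario only through linear inequalities in $\mathbf x$ and $\theta^k$. They do not cover branching on second-stage variables, reductions that alter the instance (such as the variable fixing of [18]), cuts derived jointly from several scenario subproblems, or masters with additional variables, as in the lifted duals of [7]. A decomposition method that solves our instances efficiently has to go beyond the model, for example in one of these ways.

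Two questions remain open. The first is whether two scenarios with fixed inflation can force $B_n2^{-O(n)}$ cuts. The second is the worst-case ratio $OPT/LD$ for fixed inflation $\sigma>2$.
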